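# How Much Is Sympathy Worth? The Tail of Multiserver SRPT with Regularly Varying Job Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the M/G/$n$ queue, $n\ge2$, whose job size $S$ is continuously distributed and regularly varying with index $\alpha>1$. Li, Harchol-Balter and Scheller-Wolf recently showed that SRPT-$n$ misses the optimal response time tail by a constant factor at every load, and that giving large jobs some "sympathy" removes this loss. We ask how large the factor is, and whether it survives in heavy traffic.

Our main result is a dichotomy. For fixed $n$ and $S$, the factor tends to $1$ as the load $\rho$ tends to $1$ if and only if $\int_0^\infty\sqrt{\mathbb P[S>x]}\,dx=\infty$. The loss therefore vanishes when $\alpha<2$ and persists when $\alpha>2$. Whenever it vanishes we find its exact rate, which for $\alpha<2$ is an explicit constant divided by $\log\frac1{1-\rho}$. We also show that the worst value of the factor over all loads is of order $n^{\alpha/2}$, up to a power of $\log n$.

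## 1 Introduction

On one server with heavy-tailed job sizes, Shortest Remaining Processing Time (SRPT) is optimal for both the mean and the tail of response time. Its $n$-server version, SRPT-$n$, always runs the $n$ jobs of least remaining size, and it is optimal for neither. For the mean, the loss is known to disappear in heavy traffic under a tail condition. This paper determines when the loss in the tail disappears.

### 1.1 Definition of the tail ratio

Let $T$ be the stationary response time under SRPT-$n$, and $T^\pi$ the response time under a policy $\pi$. The *tail ratio* at load $\rho$ is
$$c(\rho):=\sup_\pi\ \limsup_{t\to\infty}\frac{\mathbb P[T>t]}{\mathbb P[T^\pi>t]}.$$
Weak tail optimality means $c(\rho)<\infty$, and strong tail optimality means $c(\rho)=1$. We call SRPT-$n$ *tail optimal in heavy traffic* if $c(\rho)\to1$ as $\rho\uparrow1$, with $n$ and $S$ fixed.

### 1.2 The size of the tail ratio is open

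Li, Harchol-Balter and Scheller-Wolf [1] prove that $1<c(\rho)<\infty$ for regularly varying sizes. Their policies SPLIT [1] and DynaSPLIT [2] attain the optimal tail by reserving capacity for a large job. Thus $c(\rho)$ measures what this sympathy is worth.

Their lower bound on $c(\rho)$ involves the probability that SRPT-$n$ has an idle server, and they do not estimate this probability. Results for the mean [3] and for light tails [5] suggest that heavy traffic should erase the difference between $n$ servers and one fast server. For the tail of SRPT-$n$, this turns out to be true only when job sizes are heavy enough (Table 1).

**Table 1.** The tail ratio as $\rho\uparrow1$, for fixed $n\ge2$ and continuous, regularly varying sizes. The constant $\kappa=\kappa(\alpha)$ is defined in Corollary 5.3.

| Job sizes | Behavior of $c(\rho)-1$ **[This paper]** |
|---|---|
| $1<\alpha<2$ | $\sim \alpha(\alpha-1)(n-1)\big/\big(\kappa e^\kappa\log\frac1{1-\rho}\big)$ |
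| $\mathbb P[S>x]\sim \text{const}\cdot x^{-2}$ | $\sim (n-1)\big/\sqrt{\log\frac1{1-\rho}}$ |
| $\alpha>2$ | bounded away from $0$ |

### 1.3 Intuition behind our approach

Under SRPT-$n$, a huge job runs only when the other jobs leave a server idle, and it can use only one server. It collects all the spare capacity only if servers are idle one at a time. We must therefore understand the rare moments at which a nearly critical system holds fewer than $n$ jobs.

At such moments, the jobs present are roughly leftovers from different size scales. When $\alpha<2$, each doubling of the scale offers a constant chance of a leftover, up to a cutoff that grows with the load. When the variance is finite, the chance at scale $x$ is only of order $x\sqrt{\mathbb P[S>x]}$.

If these chances have a divergent sum, holding $j+1$ jobs is far more likely than holding $j$. A system with fewer than $n$ jobs then almost always has exactly $n-1$, and almost no capacity is wasted. If the sum converges, the system is completely empty during a fixed fraction of these moments.

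### 1.4 Contributions

All results assume $n\ge2$ and continuous, regularly varying sizes with $\alpha>1$.

- SRPT-$n$ is tail optimal in heavy traffic exactly when $\int_0^\infty\sqrt{\mathbb P[S>x]}\,dx=\infty$. In that case we find the exact asymptotics of $c(\rho)-1$. (Section 5)
- The lower bound of [1] on the tail of SRPT-$n$ is exact. (Section 4.1)
- At every load, $c(\rho)^{1/\alpha}\le1+\sqrt{n-1}$. At load $\frac{n-1}n$, it is at least $(1-o(1))\sqrt{n/\log n}$ as $n\to\infty$. (Section 4.2)

## 2 Prior Work

### 2.1 Analysis of SRPT

**Single-server results.** Schassberger [7] analyzes the stationary state of the M/G/1 under SRPT. Lin, Wierman and Zwart [8] find the heavy-traffic growth of its mean response time, which also changes character at $\alpha=2$.

**Multi-server results.** Grosof, Scully and Harchol-Balter [3] prove that SRPT-$n$ is mean optimal in heavy traffic under a condition that covers $\alpha>2$. Grosof and Hurtado-Lange [4] improve on its mean at every fixed load. The method of [3] compares the work in jobs smaller than $x$ with that in a single fast server, up to an error $nx$. This error is as large as the work in the nearly empty states that we need to distinguish.

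### 2.2 Scheduling to optimize tail latency

The single-server SRPT tail is found in [6]. With several servers and light-tailed sizes, Boost is strongly tail optimal in heavy traffic [5]. The closest works are [1, 2]. To our knowledge, the dependence of $c(\rho)$ on $\rho$ and $n$ has not been studied.

### 2.3 Techniques

Our proof of Theorem 4.1 extends the coupling in [1, Appendix B]. Equation (3) is the classical equation for the longest job in an M/G/1 busy period [9]. Lemma 3.3, which we use as a tool, is in the spirit of the distributional Little's law [10] and of Poisson hulls [11]. We also use the Mecke equations [12, Chapter 4], rate conservation [13], and Karamata's theorem [14].

## 3 Problem Setting and Notation

### 3.1 Problem Setting

**System model.** There are $n\ge2$ unit-speed servers and Poisson arrivals of rate $\lambda$. Sizes are i.i.d. and known, and preemption is free. Put $r:=\lambda\mathbf E[S]$ and $\rho:=r/n<1$. We vary the load by varying $\lambda$.

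**Job sizes.** The size $S>0$ has no atoms. Its tail $\bar F(x):=\mathbb P[S>x]$ satisfies $\bar F(kx)/\bar F(x)\to k^{-\alpha}$ as $x\to\infty$ for all $k>0$, where $\alpha>1$.

**State.** Under SRPT-$n$, let $N$ be the number of jobs, $W$ the total remaining work, $M$ the largest remaining size ($0$ if $N=0$), and $I:=(n-N)^+$ the number of idle servers. Unless stated otherwise, these refer to time $0$ in steady state. Define
$$p_j:=\mathbb P[N=j],\qquad q:=\mathbb P[N<n],\qquad q^*:=\min\{1,n-r\}.$$
Work conservation gives $\mathbf E[I]=n-r$.

Busy periods have finite mean. Indeed, for large $d$, the function $W+(n-1)(M-d)^+$ has uniformly negative drift outside $\{N<n,\ M\le d\}$. From that set, the system empties within time $d$ with probability at least $e^{-\lambda d}$. In particular $p_0>0$.

### 3.2 Preliminaries

We use three known results.

- **(K1)** Every policy has $\liminf_t\mathbb P[T^\pi>t]/\bar F(q^*t)\ge1$, and there are policies whose ratio has a limit arbitrarily close to $1$ [1, Sections 3.2 and 5].
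- **(K2)** $\liminf_t\mathbb P[T>t]/\bar F(qt)\ge1$ [1, Appendix B].
- **(K3)** At each load there is a constant $C_0$ with $\mathbb P[T>t,\ S\le t/C_0]=o(\bar F(t))$, where $S$ is the job's own size [1, Appendix A].

"Larger" and "smaller" always refer to remaining size, and ties have probability zero. Of two jobs, the smaller is served whenever the larger is, so their order never changes. Hence *the largest job present has been the largest since it arrived, and it has affected no other job.*

**Lemma 3.1 (Coupling).** Write a state as $x_1\ge x_2\ge\cdots$, padded with zeros. Feed the same arrivals to two systems whose initial states satisfy $x_i\le x_i'$ for all $i$. Then this order persists. Moreover, the upper system empties before the lower one has spent more than $W'(0)-W(0)$ time units empty.

*Proof.* An arrival of size $s$ maps $x_i$ to $\max\{x_i,\min\{s,x_{i-1}\}\}$, with $x_0=\infty$. A period of length $t$ without arrivals maps $x_i$ to $\min\{x_i,(x_i+x_{i+n}+x_{i+2n}+\cdots-t)^+\}$. Both maps are monotone. Thus $N\le N'$, so the nonnegative difference $W'-W$ never increases. It decreases at rate at least $1$ while $N=0<N'$. ∎

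By this lemma, the stationary state is the limit of systems started empty in the remote past. It is therefore a function of the input $\omega$, the Poisson process of (arrival time, size) pairs up to time $0$. Let $\mu$ be the intensity measure of $\omega$, and let $\mathcal P(\omega)$ be the set of jobs present at time $0$.

**Lemma 3.2 (Deletion).** If $J\in\mathcal P(\omega)$, then $\mathcal P(\omega-J)=\mathcal P(\omega)\setminus\{J\}$.

*Proof.* Let $y(t)>0$ be the remaining size of $J$. Call a job that meets $J$ *small* or *large* according to its order relative to $J$. All large jobs belong to $\mathcal P(\omega)$.

Now run the system without $J$. As long as every large job exceeds $y(t)$, the small jobs evolve as before. During that time, a large job is served only when fewer than $n$ small jobs are present, which is exactly when $y$ decreases. So its gap above $y(t)$ never shrinks. Hence all large jobs are still present at time $0$, and the small jobs are unchanged. ∎

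**Lemma 3.3.** Let $Z:=\mu\{J: J\in\mathcal P(\omega+J)\}$. Then $Z\ge r$, and $j!\,p_j=\mathbf E[Z^j;\ N=0]$ for all $j\ge0$.

*Proof.* A job of size $s$ arriving at time $-u$ is present at time $0$ if $s>u$. Such points have measure $r$, so $Z\ge r$.

We claim that $\mathcal P(\omega+J_1+\dots+J_j)=\{J_1,\dots,J_j\}$ if and only if $\mathcal P(\omega)=\emptyset$ and $J_i\in\mathcal P(\omega+J_i)$ for every $i$. The "only if" part follows from Lemma 3.2.

For the converse, Lemma 3.2 gives $\mathcal P(\omega+J_i)=\{J_i\}$. So $J_i$, added alone, is always the largest job, and it is served exactly when fewer than $n$ jobs of $\omega$ are present. Now add all the $J_i$. While they exceed the jobs of $\omega$, those jobs are unaffected, and each $J_i$ receives no more service than when added alone. Hence they stay larger and stay present, which proves the claim.

The number of ordered $j$-tuples that list $\mathcal P(\omega)$ is $j!\,\mathbf 1\{N=j\}$. The multivariate Mecke equation now gives the formula. ∎

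By Jensen's inequality, conditionally on $N=0$,
$$\frac{p_j}{p_0}\ge\frac{(p_1/p_0)^j}{j!}.\tag{1}$$

## 4 SRPT-$n$ at fixed load

### 4.1 The exact tail

**Theorem 4.1.** For every $\rho<1$, $\ \mathbb P[T>t]\sim\bar F(qt)$ as $t\to\infty$. Consequently,
$$c(\rho)=(q^*/q)^\alpha.\tag{2}$$

*Proof.* Fix $0<a<q$, and choose $\delta\in(0,1)$ with $(1-\delta)/q+\delta/p_0<1/a$. Add a tagged job of size $x$ to a stationary base system at time $0$, and let $T_x$ be its response time.

Since $x\bar F(\delta x)\to0$, with probability tending to $1$ all base jobs during $[0,x/a]$ are smaller than $\delta x$. Until its remaining size reaches $\delta x$, the tagged job is then served exactly when the base system has $N<n$. By the ergodic theorem, this takes time $(1-\delta)x/q+o(x)$. By Lemma 3.1, it finishes within a further $\delta x/p_0+o(x)$. Thus $\mathbb P[T_x>x/a]\to0$.

Splitting sizes at $t/C_0$ and $at$, and using (K3),
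$$\mathbb P[T>t]\le o(\bar F(t))+\bar F(t/C_0)\sup_{x>t/C_0}\mathbb P[T_x>x/a]+\bar F(at)=(1+o(1))\bar F(at).$$
Let $a\uparrow q$ and use (K2). Then (K1) gives (2). ∎

### 4.2 Bounds for all job size distributions

Let $X_z$ be Poisson with mean $z$, and define
$$f_0(z):=\mathbb P[X_z<n],\qquad f_1(z):=\mathbf E[(n-X_z)^+],\qquad \iota(z):=f_1(z)/f_0(z).$$

**Theorem 4.2.** Let $\tau$ solve $f_1(\tau)=n-r$. Then
$$\iota(\tau)\le\frac{n-r}{q}\le\iota(r).$$
Consequently, $c(\rho)^{1/\alpha}\le1+\sqrt{n-1}$ at all loads. Also, $c(\frac{n-1}n)^{1/\alpha}\ge(1-o(1))\sqrt{n/\log n}$ as $n\to\infty$, uniformly in $S$.

*Proof.* By Lemma 3.3, $e^Z\mathbf 1\{N=0\}$ has mean $1$. Under the law $\widetilde{\mathbb P}$ with this density, $p_j=\widetilde{\mathbf E}[e^{-Z}Z^j/j!]$. Hence $q=\widetilde{\mathbf E}f_0(Z)$ and $n-r=\widetilde{\mathbf E}f_1(Z)$.

Given $X_z<n$, the variable $X_z$ is stochastically increasing in $z$. So $\iota$ decreases, and $\beta(z):=\mathbb P[X_z=n-1\mid X_z<n]$ increases. The upper bound follows from $Z\ge r$. Since $f_0'/f_1'=\beta$ and $f_1$ decreases, $f_0$ is a concave function of $f_1$. Jensen's inequality gives $q\le f_0(\tau)$, which is the lower bound.

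**All loads.** We have $\iota(z)=n-z+z\beta(z)$. So $q^*\iota(r)/(n-r)$ increases for $r\le n-1$ and decreases afterwards. For $k=n-1$, the identity $\mathbf E[(k-X_k)^2;\ X_k\le k]=k\,\mathbb P[X_k<k]$ and Cauchy–Schwarz give $\iota(k)\le1+\sqrt k$.

**Load $\frac{n-1}n$.** Here $f_1(\tau)=1$. Let $z=n+\sqrt{n\log n}$ and $\theta=(z-n)/z$. From $y^+\le e^{\theta y}/\theta$ we get $f_1(z)\le\theta^{-1}e^{-(z-n)^2/2z}\to0$. So $\iota(\tau)\ge\iota(z)$ for large $n$. Uniformly in $1\le i\le\sqrt n$,
$$\frac{\mathbb P[X_z=n-i-1]}{\mathbb P[X_z=n-i]}=\frac{n-i}{z}=1-(1+o(1))\sqrt{\frac{\log n}n}.$$
By comparison with a truncated geometric law, $n-X_z$ has mean $(1+o(1))\sqrt{n/\log n}$ given $1\le n-X_z\le\sqrt n$. Removing the upper restriction can only raise this mean. ∎

## 5 SRPT-$n$ in heavy traffic

### 5.1 Definition of the rate

**Definition 5.1.** For $x>0$ and $\rho\le1$, let $\Phi(x)=\Phi_\rho(x)$ be the positive root $\theta$ of
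$$n\theta=\lambda\big(1-\mathbf E[e^{-\theta S};\ S\le x]\big).\tag{3}$$
Let $H(x):=\int_0^x\Phi(y)e^{y\Phi(y)}\,dy$ and $H_\rho:=H(\infty)$.

With $\varepsilon:=\mathbf E[S](1-\rho)/\rho$, equation (3) reads
$$\varepsilon\theta+\psi_x(\theta)=\bar F(x),\qquad\psi_x(\theta):=\theta\,\mathbf E[S;\ S>x]+\mathbf E[e^{-\theta S}-1+\theta S;\ S\le x].\tag{4}$$
The function $\psi_x$ is convex and strictly increasing from $0$. So the root is unique, and it depends only on $x$, $\rho$ and $S$. By (3), $\Phi$ is bounded and nonincreasing in $x$. By (4), $\Phi\le\bar F/\varepsilon$, so $H_\rho<\infty$ for $\rho<1$. Since $\psi_x(\theta)\ge\theta x\bar F(x)$, we also have
$$x\Phi(x)\le1,\qquad H(y)-H(x)\le e\log(y/x)\quad(x<y).\tag{5}$$

### 5.2 Main Theorem and Proof Outline

**Theorem 5.2.** Fix $n\ge2$ and $S$ as in Section 3.1, and let $\rho\uparrow1$.

1. If $\int_0^\infty\sqrt{\bar F(x)}\,dx<\infty$, then $\liminf c(\rho)>1$.
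2. If $\int_0^\infty\sqrt{\bar F(x)}\,dx=\infty$, then $H_\rho\to\infty$, $\ p_j/p_0\sim H_\rho^j/j!$ for $0\le j\le n$, and
$$c(\rho)-1\sim\frac{\alpha(n-1)}{H_\rho}.$$

*Proof.* The lemmas used here are proved in Sections 5.3–5.5 and Appendix A. For $r\ge n-1$, (2) gives
$$c(\rho)^{1/\alpha}=\frac{\mathbf E[I]}q=1+\frac{\sum_{j\le n-2}(n-1-j)p_j}{\sum_{j\le n-1}p_j}.\tag{6}$$
By Lemma A.1, $H_\rho$ is bounded in Case 1 and tends to infinity in Case 2.

**Case 1.** By Lemma 5.4, $p_0/q$ is bounded away from $0$. Hence so is the last fraction in (6).

**Case 2.** Put $\eta:=p_1/p_0$. Lemma 5.6 gives $p_j/p_0\sim\eta^j/j!$ for $j\le n$, and Lemma 5.11 gives $\eta\sim H_\rho$. So the last fraction in (6) is asymptotic to $p_{n-2}/p_{n-1}\sim(n-1)/H_\rho$. ∎

Lemma A.1 also evaluates $H_\rho$, which gives the rates in Table 1.

**Corollary 5.3.** If $1<\alpha<2$, then
$$c(\rho)-1\sim\frac{\alpha(\alpha-1)(n-1)}{\kappa e^\kappa\log\frac1{1-\rho}},$$
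where $\kappa$ is the positive root of
$$\frac{\alpha\kappa}{\alpha-1}+\alpha\int_0^1(e^{-\kappa u}-1+\kappa u)\,u^{-\alpha-1}\,du=1.$$
If $\bar F(x)\sim\text{const}\cdot x^{-2}$, then $c(\rho)-1\sim(n-1)\big/\sqrt{\log\frac1{1-\rho}}$.

**Notation for the proofs.** We normalize by the probability of an empty system:
$$\langle X;\,E\rangle:=\mathbf E[X\mathbf 1_E]/p_0,\qquad\langle E\rangle:=\mathbb P[E]/p_0.$$
Define
$$m_j:=\langle N=j\rangle,\quad\Lambda:=\langle N\le n\rangle,\quad h(x):=\langle N<n,\ M\le x\rangle,\quad G(x):=\langle N=1,\ M\le x\rangle.$$
Thus $1\le h\le\Lambda$ and $G(\infty)=m_1=\eta$. Constants $C$ depend only on $n$ and $S$, and may change from line to line.

### 5.3 Proof of the bound for the convergent case

**Lemma 5.4.** At every load, $q/p_0\le\exp(ne^nH_\rho)$.

This follows from an exact identity, which also drives the divergent case.

**Lemma 5.5 (Crossing identity).** For $0\le a<b\le\infty$,
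$$\big\langle e^{-\Phi(M)(W-M)};\ N\le n,\ a<M\le b\big\rangle=\int_a^b\big\langle Ie^{-\Phi(x)W};\ M\le x\big\rangle\,dH(x).\tag{7}$$
Moreover, $D(x):=\lambda\bar F(x)\langle M\le x\rangle\le C\Lambda\Phi(x)$ for every $x>0$.

*Proof.* Fix $x$, put $\theta=\Phi(x)$, and consider $f=e^{-\theta W}\mathbf 1\{M\le x\}$. Between jumps, $f'=\theta(n-I)f$. By PASTA and (3), arrivals change $f$ at mean rate $-n\theta\,\mathbf E[f]$. The only other jumps occur at *downcrossings*, when $M$ reaches $x$ from above. Rate conservation gives
$$\mathbf E\sum_{\text{downcrossings of $x$ during }[0,1]}e^{-\theta W}=\theta\,\mathbf E[If].\tag{8}$$

The process $M$ decreases exactly when $1\le N\le n$, and then at unit speed. So integrating a sum over downcrossings with respect to $x$ gives a time integral over $\{1\le N\le n\}$. Multiplying (8) by $e^{x\Phi(x)}/p_0$ and integrating yields (7).

At a downcrossing $W\le nx$, so $\theta W\le n$ by (5). Downcrossings occur at the same rate as upcrossings, namely $p_0D(x)$. Hence (8) gives $e^{-n}D(x)\le n\Lambda\theta$. ∎

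The exponential on the left of (7) lies in $[e^{-n},1]$. The empty state contributes $n$ to the integrand on the right. Therefore
$$\langle N\le n,\ a<M\le b\rangle\le ne^n\int_a^bh\,dH,\qquad\Lambda\ge H_\rho.\tag{9}$$
In particular, $G$ is continuous.

*Proof of Lemma 5.4.* By (9), $h(x)\le1+ne^n\int_0^xh\,dH$. Apply Gronwall's inequality, and note that $h(\infty)=q/p_0$. ∎

### 5.4 Proof of the Poisson form

**Lemma 5.6.** Suppose $H_\rho\to\infty$. Then $\eta\to\infty$, $\ \eta=O(H_\rho)$, and $m_j\sim\eta^j/j!$ for $0\le j\le n$.

The lower bound on $m_j$ is (1). For the upper bound, we show that the largest job has usually been alone at some point. The other jobs then form a fresh busy period, which gives a recursion in $j$.

**Definition 5.7.** Let $U$ be the age of the current busy period. Let $Y$ be the largest value of $M$ in it so far, and $A$ the time it has spent so far with $N<n$. All three are $0$ if the system is empty.

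When $N\ge1$, let $L$ be the remaining size that the current largest job had when it was last alone. Set $L=\infty$ if it has never been alone. If $L<\infty$, then $M\le L\le Y$.

**Lemma 5.8.** From any state, the expected time spent in $\{N\le n,\ M\le z\}$ before the system empties is at most $nz\Lambda$. Moreover, for all $y,z>0$,
$$\langle N\le n,\ M\le z,\ Y>y\rangle\le C\Lambda^2z\Phi(y),\qquad\langle N\le n,\ M\le z,\ A>y\rangle\le n\Lambda^2z/y.\tag{10}$$

*Proof.* On first entering the set, the work is at most $nz$. Couple with a system that is empty at that moment. By Lemma 3.1, the time in question is at most the time the lower system spends with $N\le n$ until it has been empty for $nz$ time units. On average it starts $\lambda nz$ busy periods meanwhile, and each spends mean time $(\Lambda-1)/\lambda$ with $N\le n$. Including the empty time, the total is $nz\Lambda$.

Each busy period in which $Y$ exceeds $y$ contains an upcrossing of $y$. So such periods occur at rate at most $p_0D(y)$. Busy periods in which $A$ exceeds $y$ occur at rate at most $q/y\le p_0\Lambda/y$. Apply the first statement at the moment when $Y$, respectively $A$, passes $y$. ∎

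From now on, put $K:=\Lambda^3$. By (10) and (5),
$$\langle N\le n,\ M\le z,\ Y+A>Kz\rangle\le C/\Lambda\qquad\text{for all }z>0.\tag{11}$$

**Lemma 5.9.** There is an $\ell$ of order $\log^2(e\Lambda)$ such that, for $0\le j<n$ and $0<b\le\infty$,
$$\langle N=j+1,\ L=\infty,\ M\le b\rangle\le\ell\,\langle N=j,\ M\le b\rangle+1.$$

*Proof.* Let $M^*(u):=\sup_{t\in[-u,0]}M(t)$ and $\Xi:=\int_0^U\lambda\bar F(M^*(u))\,du$.

On the event in question, suppose the largest job arrived at time $-u$ with size $s$. Deleting it changes no other job. The reduced system has $N=j$, $M\le b$ and $M^*(u)\le s$. It also has $u\le U$, because the job was never alone. By the Mecke equation, the left side is at most $\langle\Xi;\ N=j,\ M\le b\rangle$. So it suffices to show that $\langle(\Xi-\ell)^+;\ N\le n\rangle\le1$.

Let $z$ range over the integer powers of $2$. Put $\nu_z:=\lambda\bar F(z)$, and let $\sigma_z$ be the length of $\{u\in[0,U]:M^*(u)\le z\}$. Regular variation gives $\bar F(z/2)\le C\bar F(z)$, so
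$$\Xi\le C\sum_{M\le z<2Y}\nu_z\sigma_z.\tag{12}$$
Since $\Phi$ is nonincreasing, (9) gives $\sum_zz\Phi(z)\le2H_\rho\le2\Lambda$. Fix an integer $k\ge0$.

**Each term is small.** If $\nu_z\sigma_z>k+1$, then $0<M\le z$ throughout $[-u,0]$ for every $u\in[k/\nu_z,(k+1)/\nu_z]$. Averaging over these $u$ and shifting time,
$$\langle N\le n,\ \nu_z\sigma_z>k+1\rangle\le\nu_z\int_{k/\nu_z}^\infty\big\langle0<M\le z\text{ on }[0,u],\ N(u)\le n\big\rangle\,du\le D(z)\,e^{-k}\,nz\Lambda.$$
Here $e^{-k}$ is the probability that no job larger than $z$ arrives by time $k/\nu_z$, and Lemma 5.8 is applied at that time. By Lemma 5.5, the sum of these bounds over $z$ is at most $C\Lambda^3e^{-k}$.

**There are few terms.** If $Y>2^{k+1}M$, then $M\le z$ and $Y>2^kz$ for some $z$. By (10),
$$\langle N\le n,\ Y>2^{k+1}M\rangle\le C\Lambda^2\sum_zz\Phi(2^kz)\le C\Lambda^32^{-k}.$$

**Combining.** Outside these events, (12) has at most $k+2$ terms, each at most $k+1$. Thus $\langle N\le n,\ \Xi>C(k+2)^2\rangle\le C\Lambda^32^{-k}$. Integrating this tail bound from $k=\lceil C'\log(e\Lambda)\rceil$ onward, with $C'$ large enough, finishes the proof. ∎

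**Lemma 5.10.** There is a functional $R$ of the current busy period, with $\max\{Y,M+A\}\le R\le Y+A$, such that for $0\le j<n$ and measurable $\varphi\ge0$,
$$\big\langle\varphi(L,M,W-M);\ N=j+1,\ L<\infty\big\rangle=\int_0^\infty\big\langle\varphi(y,y-A,W);\ N=j,\ R<y\big\rangle\,dG(y).$$

*Proof.* Let $R$ be the largest value of $M+A$ so far in the busy period, with $R=0$ if the system is empty. The case $j=0$ is the definition of $G$.

For $j\ge1$, the last period during which the largest job was alone ended with an arrival. By PASTA, arrivals that find a lone job with remaining size in $dy$ occur at rate $\lambda p_0\,dG(y)$.

After such an arrival, the newcomers perform an ordinary busy period for as long as the old job remains largest. The old job is served when fewer than $n$ newcomers are present. In terms of the newcomers' busy period, its remaining size is thus $y-A$, and it is still largest exactly when $R<y$. Ordinary busy periods start at rate $\lambda p_0$, so comparing time averages gives the formula. ∎

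*Proof of Lemma 5.6.* Let $B_j(y):=\langle N=j,\ Y\le y\rangle$, so that $B_0=1$ and $B_j(\infty)=m_j$. Recall that $L\le Y$ when $L$ is finite, and that $Y\le R$. Lemmas 5.9 and 5.10 then give, for $j<n$,
$$B_{j+1}(y)\le\ell m_j+1+\int_0^yB_j\,dG.$$
Since $G$ is continuous, induction gives
$$B_j(y)\le\frac{G(y)^j}{j!}+C\ell(\eta+\ell)^{j-1},\qquad1\le j\le n.\tag{13}$$

In particular $\Lambda\le C(\eta+\ell)^n$. By (9), $\Lambda\to\infty$, so $\ell^n=o(\Lambda)$ and $\Lambda=O(\eta^n)$. Hence $\eta\to\infty$ and $\ell=O(\log^2\eta)$. Now (13) and (1) give $m_j\sim\eta^j/j!$.

Finally, (9) gives $m_n\le CH_\rho h(\infty)=O(H_\rho\eta^{n-1})$, so $\eta=O(H_\rho)$. ∎

### 5.5 Proof for the Poisson parameter

Throughout this subsection $H_\rho\to\infty$, and all error terms are uniform in $x$ and $y$.

**Lemma 5.11.** $\eta\sim H_\rho$.

We evaluate (7) twice. On short ranges of sizes it gives a lower bound on $\eta$, and on the whole half-line it gives the matching upper bound.

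**Lemma 5.12.** For all $x\ge0$, $\ \eta-G(x)\ge H_\rho-H(x)-o(H_\rho)$.

*Proof.* Let $0\le a<b<\infty$, and put $a'=Ka$ and $b'=b/(2K)$. Suppose first that $a'<b'$, and let $Q:=\langle N\le n,\ a'<M\le b'\rangle$.

If $N<n$, $M\le a$ and $x>a'$, then $\Phi(x)W\le n/K$. So (7) gives
$$Q\ge e^{-n/K}h(a)\big(H(b')-H(a')\big).$$

For an upper bound, Lemma 5.9 shows that $\{L=\infty\}$ contributes at most $\ell h(b)+n$ to $Q$. Apply Lemma 5.10 to the rest. The resulting integrand requires $N<n$, $R<y$ and $a'<y-A\le b'$. These imply $M\le b'$, and they imply that either $A>Kb'$ or $a<y\le b$. By (11),
$$Q\le\ell h(b)+n+C\eta/\Lambda+h(b)\big(G(b)-G(a)\big).$$

By (5), replacing $a',b'$ with $a,b$ changes the increment of $H$ by at most $e\log(2K^2)\le C\ell$. Divide by $h(b)\ge1$ and use $e^{-t}\ge1-t$ to obtain
$$G(b)-G(a)\ge\Big(1-\frac nK-\log\frac{h(b)}{h(a)}\Big)\big(H(b)-H(a)\big)-C\ell.\tag{14}$$
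If $a'\ge b'$, then $H(b)-H(a)\le C\ell$, so (14) still holds. It extends to $b=\infty$ by taking limits.

Divide $(x,\infty)$ into $\lceil\sqrt{H_\rho}\,\rceil$ intervals with equal increments of $H$, and sum (14). The logarithms telescope to at most $\log\Lambda$, so the total error is $O(\sqrt{H_\rho}\,\ell)$. By Lemma 5.6, $\ell=O(\log^2H_\rho)$. ∎

Taking $x=0$ gives $\eta\ge(1-o(1))H_\rho$. So $\eta$ and $H_\rho$ have the same order.

**Lemma 5.13.** We have $G(K^2y)-G(y)=o(\eta)$. For $1\le j\le n$,
$$\langle N=j,\ M\le y\rangle=G(y)^j/j!+o(\eta^j).$$

*Proof.* If $M>y$ then $L>y$. So Lemmas 5.9 and 5.10, together with (13), give
$$\langle N=j,\ M>y\rangle\le\ell m_{j-1}+1+\int_y^\infty B_{j-1}\,dG\le\frac{\eta^j-G(y)^j}{j!}+o(\eta^j).$$
Subtracting this from (1) gives the first inequality below, and (11) with (13) gives the second:
$$\frac{G(y)^j}{j!}-o(\eta^j)\le\langle N=j,\ M\le y\rangle\le\frac{G(Ky)^j}{j!}+o(\eta^j).\tag{15}$$

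Take $j=n$. By (15), (9) and (5),
$$\frac{G(K^2y)^n-G(y)^n}{n!}\le\langle N=n,\ y/K<M\le K^2y\rangle+o(\eta^n)\le C\eta^{n-1}\log K+o(\eta^n)=o(\eta^n).$$
Since $(v-u)^n\le v^n-u^n$ for $0\le u\le v$, the first claim follows. Then (15) gives the second. ∎

*Proof of Lemma 5.11.* Use (7) with $a=0$ and $b=\infty$.

**Left side.** Keep only $\{N=n,\ L<\infty\}$ and apply Lemma 5.10. In the integrand, keep only $\{M\le y/K^2,\ Y+A\le y/K\}$. Once $K\ge2$, on this event $R<y$ and $\Phi(y-A)W\le2n/K^2$. By (11) and Lemma 5.13, the left side is at least
$$e^{-2n/K^2}\int_0^\infty\Big(\langle N=n-1,\ M\le y/K^2\rangle-\frac C\Lambda\Big)dG(y)=\frac{\eta^n}{n!}+o(\eta^n).$$

**Right side.** States with $N\le n-2$ contribute $O(\eta^{n-2}H_\rho)=o(\eta^n)$. Put $\Delta:=(\eta-H_\rho)^+$. Lemma 5.12 gives $G(x)\le\Delta+H(x)+o(\eta)$. By Lemma 5.13, the right side is therefore at most
$$\int_0^\infty\frac{(\Delta+H(x))^{n-1}}{(n-1)!}\,dH(x)+o(\eta^n)=\frac{(\Delta+H_\rho)^n-\Delta^n}{n!}+o(\eta^n).$$

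**Combining.** We have $\Delta+H_\rho=\max\{\eta,H_\rho\}\sim\eta$. The two bounds thus force $\Delta^n=o(\eta^n)$, so $\eta\sim H_\rho$. ∎

## 6 Discussion

### 6.1 Packing

For two servers, [1] explains the benefit of sympathy through $P_{\rm idle}$, the fraction of a huge job's service time during which the other server is idle. Under SRPT-2 this fraction is $p_0/q=1/(1+\eta)$. By Lemma 3.3, it is at most $1/(1+2\rho)$. By Theorem 5.2 and (6), it tends to $0$ in heavy traffic exactly when $\int\sqrt{\bar F}=\infty$.

This criterion differs from infinite variance. If $\bar F(x)\sim x^{-2}(\log x)^{-\gamma}$ with $1<\gamma\le2$, the variance is finite, yet SRPT-$n$ is tail optimal in heavy traffic. For $\alpha>2$, the mean and the tail behave differently: SRPT-$n$ is mean optimal in heavy traffic [3] but not tail optimal.

### 6.2 Moderate loads

Even when $\alpha<2$, the benefit of sympathy fades very slowly. For $\alpha=1.5$ we have $\kappa\approx0.292$, so $c(\rho)-1$ is asymptotically about $1.92(n-1)/\log\frac1{1-\rho}$.

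At moderate loads, Theorem 4.2 is more informative. Table 2 evaluates it in three settings simulated in [1].

**Table 2.** Bounds on $c(\rho)$ for $\alpha=1.5$, rounded to two decimals.

| $n$ | $\rho$ | Lower bound | Upper bound |
|---|---|---|---|
| 3 | 0.5 | 1.45 | 1.50 |
| 3 | 0.8 | 1.95 | 2.22 |
| 10 | 0.94 | 3.60 | 4.93 |

## 7 Conclusion

For continuous, regularly varying job sizes, sympathy for large jobs improves the tail of SRPT-$n$ by a factor of roughly $n^{\alpha/2}$ at the worst load. For fixed $n$, the improvement vanishes in heavy traffic exactly when $\int\sqrt{\bar F}$ diverges, and we have found the rate at which it does so.

Two questions remain. When the integral converges, we bound the heavy-traffic ratio but do not compute it. Also, Theorem 5.2 keeps $n$ fixed, and we do not know how close to $1$ the load must be, as a function of $n$, before the ratio approaches $1$.

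## Appendix A: Asymptotics of $H_\rho$

**Lemma A.1.** As $\rho\uparrow1$, $H_\rho$ increases to $H_1$, and $H_1<\infty$ if and only if $\int_0^\infty\sqrt{\bar F}<\infty$. Moreover:

- If $1<\alpha<2$, then $H_\rho\sim\frac{\kappa e^\kappa}{\alpha-1}\log\frac1{1-\rho}$.
- If $\bar F(x)\sim ax^{-2}$ with $a>0$, then $H_\rho\sim2\sqrt{\log\frac1{1-\rho}}$.

*Proof.* By (4), $\Phi_\rho\uparrow\Phi_1$, so $H_\rho\uparrow H_1$. By (5), $H_1$ is finite exactly when $\int\Phi_1$ is. Karamata's theorem gives $\mathbf E[S;\ S>x]\sim\frac\alpha{\alpha-1}x\bar F(x)$.

**The integral test.** On $[0,1]$ we have $y^2/3\le e^{-y}-1+y\le y^2/2$. So (4) and (5) give $\Phi_1(x)^2\,\mathbf E[S^2;\ S\le x]\le3\bar F(x)$. Hence $\int\sqrt{\bar F}<\infty$ implies $\int\Phi_1<\infty$.

Conversely, suppose $\int\Phi_1<\infty$. Monotonicity gives $x\Phi_1(x)\to0$, so the first term of $\psi_x(\Phi_1(x))$ is $o(\bar F(x))$. With $v(x):=\mathbf E[\min\{S,x\}^2]$, it follows that $\bar F\le\Phi_1^2v$ for large $x$. Then
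$$(\log v)'=2x\bar F/v\le2x\Phi_1^2\le2\Phi_1.$$
So $v$ is bounded, and $\sqrt{\bar F}\le C\Phi_1$ for large $x$.

**The rate at $\rho=1$.** Let $1<\alpha<2$. For each $k>0$, regular variation gives
$$\frac{\psi_x(k/x)}{\bar F(x)}\to\frac{\alpha k}{\alpha-1}+\alpha\int_0^1(e^{-ku}-1+ku)\,u^{-\alpha-1}\,du.$$
Small values of $u$ are controlled by $\mathbf E[S^2;\ S\le x]\sim\frac\alpha{2-\alpha}x^2\bar F(x)$. The limit is strictly increasing in $k$, so $x\Phi_1(x)\to\kappa$. At $\rho=1$, therefore, $H(x)\sim\kappa e^\kappa\log x$.

If $\bar F(x)\sim ax^{-2}$, then $\mathbf E[S^2;\ S\le x]\sim2a\log x$. The first bound in the integral test gives $x\Phi_1(x)\to0$. Then (4) gives $\Phi_1(x)\sim1/(x\sqrt{\log x})$. At $\rho=1$, therefore, $H(x)\sim2\sqrt{\log x}$.

**The cutoff for $\rho<1$.** Fix $\delta>0$, and define $x_\rho$ by $\mathbf E[S;\ S>x_\rho]=\varepsilon/\delta$. Then $\log x_\rho\sim\frac1{\alpha-1}\log\frac1{1-\rho}$.

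For $x\le x_\rho$, convexity gives
$$\varepsilon\theta+\psi_x(\theta)\le(1+\delta)\psi_x(\theta)\le\psi_x((1+\delta)\theta).$$
So $\Phi_\rho\le\Phi_1\le(1+\delta)\Phi_\rho$ there, and the integrands of $H_\rho$ and $H_1$ agree within a factor $(1+\delta)e^\delta$. The range $x>x_\rho$ contributes at most $e\int_{x_\rho}^\infty\bar F/\varepsilon\le e/\delta$ to $H_\rho$. Let $\rho\uparrow1$, and then $\delta\downarrow0$. ∎
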